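# Estimating the first frequency moment of a data stream with residual error in optimal space

Claude

*Autonomous unpublished manuscript*

**Introduction.** A data stream over the items $[n]$ is a sequence of at most $m$ records $(i,v)$, where $v$ is an integer with $|v|\le M$. A record adds $v$ to the frequency $f_i$, which starts at zero and may become negative. The first frequency moment is $F_1=\sum_i|f_i|$. For example, if $f$ is the difference of two traffic logs, then $F_1$ is their $\ell_1$ distance.

A one-pass algorithm is usually required to estimate $F_1$ within $\epsilon F_1$. On skewed data this is a weak requirement, since a few large items then determine the permitted error. Let $F_1^{\rm res}(k)$ be the sum of all but the $k$ largest of the $|f_i|$. Estimates of individual frequencies have long come with errors bounded by such residual moments [5, 3]. We ask for the same kind of guarantee for the moment itself:
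$$|\hat F_1-F_1|\le \epsilon\,F_1^{\rm res}(k).\tag{1}$$
This implies a $1\pm\epsilon$ approximation, and the $k$ largest items contribute nothing to the error. Throughout, $m\ge2$, logarithms are binary, and time is measured on a RAM with $\Theta(\log(nmM))$-bit registers.

**Previous Work.** Indyk [13] obtained a $1\pm\epsilon$ approximation from stable sketches. Kane, Nelson and Woodruff [16] reduced the space to $O(\epsilon^{-2}\log(mM)+\log\log n)$ bits. For $\epsilon<1/2$ they proved the lower bound
$$\Omega\big(\min\{n,m,\epsilon^{-2}\log(\epsilon^2mM)\}+\log\log(nmM)\big).\tag{2}$$
Both algorithms spend time $\Omega(\epsilon^{-2})$ on each record. Ganguly and Kar [10] and Nelson and Woodruff [19] achieved polylogarithmic update time in nearly optimal space by treating heavy and light items separately. The best published result we know is that of Kane, Nelson, Porat and Woodruff [15], with optimal space and update time $O(\log^2\epsilon^{-1}\log\log\epsilon^{-1})$. All of these results bound the error by $\epsilon F_1$.

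Cormode and Muthukrishnan [6] showed that skew makes the $\ell_2$ norm cheaper to estimate. Residual and trimmed moments are themselves estimated in [21, 17], in space that carries $\mathrm{poly}(\epsilon^{-1},\log n)$ factors. A natural approach to (1) is to recover the $k$ largest items and subtract them. However, a linear sketch that recovers $f$ with $\ell_1$ error $O(F_1^{\rm res}(k))$ needs $\Omega(k\log(n/k))$ counters [9].

**This work.** We achieve (1), with probability $6/7$, by a linear sketch with $O(k+\epsilon^{-2})$ counters. The worst-case update time is $O(\log\log(k+4))$ in all cases. It is constant when $k\le\epsilon^{-(2-\gamma)}$ for a fixed $\gamma>0$. The table omits additive $O(\log\log n)$ terms in the space.

| | Error | Space in bits | Update time |
|---|---|---|---|
| [10, Theorem 4] | $\epsilon F_1$ | $O(\epsilon^{-2}\log(nmM/\epsilon)\log\epsilon^{-1})$ | $O(\log\epsilon^{-1}\log^2(n/\epsilon))$ |
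| [15] | $\epsilon F_1$ | $O(\epsilon^{-2}\log(mM))$ | $O(\log^2\epsilon^{-1}\log\log\epsilon^{-1})$ |
| Theorem 10 | $\epsilon F_1^{\rm res}(\epsilon^{-1.99})$ | $O(\epsilon^{-2}\log(mM))$ | $O(1)$ |
| Theorem 10 | $\epsilon F_1^{\rm res}(\epsilon^{-2})$ | $O(\epsilon^{-2}\log(mM))$ | $O(\log\log\epsilon^{-1})$ |

The space is optimal in $k$ and $\epsilon$ jointly, provided these are not too large relative to $n$ and $m$. Theorem 10 gives the range. We do not know whether constant update time is possible at $k=\epsilon^{-2}$, and we have not tried to keep the constants small.

As an illustration, suppose the $j$th largest $|f_i|$ is $O(j^{-\kappa}F_1)$ for a fixed $\kappa>1$. Taking $k=\lceil\epsilon^{-2}\rceil$ gives relative error $O(k^{1/2-\kappa})$. Relative error $\eta$ then needs only $O(\eta^{-2/(2\kappa-1)})$ counters, in place of $O(\eta^{-2})$.

The main difficulty is that two large items sharing a counter cause an error proportional to their size. We never identify these items. Items that are $t$ times larger than the noise need to be separated only with probability $1-t^{-O(1)}$, which takes $O(\log t)$ hash bits. Such items also reveal $\Omega(\log t)$ hash bits through the ratio of two counters. Our *collision resolver* uses these bits to refine a hash table repeatedly, and it spends new counters only on the mistakes.

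Several ingredients come from earlier work:

- The heavy/light division follows [10, 19], and the random weights are those of precision sampling [2].
- A subsampling estimator for the size of the tail appears in [18].
- Reading a position from a ratio of two measurements is used for adaptive recovery in [14]. Correcting a residual with shrinking tables is used in [11].
- Intervals of increasing confidence are combined in [7].
- Our final telescoping sum is a multilevel Monte Carlo estimator [12]. Woodruff, Xie and Zhou [20] apply that method to norm estimation, and the recursive sketches of [4] are related.

**Algorithm.** The algorithm hashes the items into $K=\Theta(k+\epsilon^{-2})$ groups. It estimates a heavy and a light contribution for every group, and it corrects the bias using more accurate estimates on a few groups. All hash functions come from the following theorem. Distinct random objects are chosen independently.

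**Theorem 1** ([8]). *Let $d$ be a constant and let $N,q$ be powers of two. There is an exactly $d$-wise independent, uniform family of functions $[N]\to[q]$ whose members occupy $O(\log(Nq))$ bits and are evaluated by $O(1)$ arithmetic operations on integers of that length.*

*Notation.* Let $R=F_1^{\rm res}(k)$ and $R^+=\max(R,1)$. Put $c_0=2^{15}$, $s=68$ and $r=2s-1$, and let $C$ be a sufficiently large absolute constant. Let $L$ be the least integer with $K:=2^{27L}\ge C(k+\epsilon^{-2})$, and put $\rho=K/(c_0k)$.

Let $\lambda_0$ be the largest power of two with $\lambda_0^{27}\le\rho$, and put $\lambda_j=\lambda_{j-1}^2$. Increasing $C$ makes $\lambda_0$ exceed any given constant. Let $J$ be the least index with $\lambda_J\ge2^L$. Then $J\ge1$, $\lambda_J<4^L$ and $2^J\le2L$.

A standard reduction [16, Section A.1.1] maps $[n]$ into $[O(m^2)]$ in constant time, using $O(\log m+\log\log n)$ bits. With probability $0.99$ it is injective on the items that occur, and then it preserves $F_1$ and $R$. We therefore assume $n=O(m^2)$, and a *word* means $O(\log(mM))$ bits. If $K>n$ we store $f$ explicitly, so we also assume $K\le n$.

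*Weights and groups.* Let $U\in[2n,4n)$ be a power of two, and let the $u_i$ be pairwise independent and uniform in $[U]$. Put $w_i=\lfloor U^2/u_i\rfloor/U$ and $z_i=w_if_i$. A $(2s+2)$-wise independent function $g:[n]\to[K]$ assigns items to groups. Define
$$\phi(x)=\int_1^2\max(|x|-t,0)\,dt,\qquad \psi(x)=\int_1^2t\,\mathbf 1[|x|>t]\,dt .$$
The heavy estimator will apply $\phi$ to $f$, and the light estimator will apply $\psi$ to $z$.

*The scale estimator.* Let $\alpha\in(\frac1{200k},\frac1{100k}]$ be a power of two. Sample the items pairwise independently with probability $\alpha$. Let $z'$ be the weighted vector restricted to the sample, formed with a separate copy of the weights. With probability $0.99$, a constant number of AMS sketches [1] give a number $T'$, zero or a power of two, with $\|z'\|_2\le T'\le4\|z'\|_2$.

Put $T=\max(T',1/k)$ and $\sigma=T/\rho$. At query time, all other counters are divided by $\sigma$ before they are used.

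*The collision resolver.* Give each item a uniform string of digits $d_j(i)\in\{0,\dots,\lambda_j-1\}$, $1\le j\le J$. The strings of different items are pairwise independent. The *cell* of $i$ at depth $j$ is $(g(i),d_1(i),\dots,d_j(i))$. A group has $\prod_{h=1}^j\lambda_h\le\lambda_j^2$ cells at depth $j$. Define
$$P_j=\prod_{h=1}^j4\lambda_h,\qquad \theta_i=\sum_{j=1}^J\frac{d_j(i)}{P_j},\qquad Y^j_c=\sum_{i\in c}f_i\cdot(1,\theta_i)\in\mathbb R^2,$$
where $c$ ranges over the cells of depth $j$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^2$.

The resolver stores $Y^0$ explicitly. For each $j\ge1$ it stores $r$ tables with $K/2^j$ buckets each. A table hashes the cells of depth $j$ pairwise independently, and a bucket holds the sum of the $Y_c^j$ sent to it.

At query time set $\hat Y^0=Y^0$. For $j=1,\dots,J$, put $\tau_j=\lambda_j^7$ and perform the following steps.

1. *Predict.* Let $c=(b,d_1,\dots,d_{j-1})$ have $\hat Y^{j-1}_c=(a,a')$. Let $d$ be the integer nearest to $P_j(a'/a-\sum_{h<j}d_h/P_h)$. Use $d=0$ if $a=0$ or this integer is not a valid digit. Set $\tilde Y^j_{(c,d)}=\hat Y^{j-1}_c$, and set $\tilde Y^j$ to zero on the other children of $c$.
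2. *Correct.* By linearity, obtain the tables of $V^j=Y^j-\tilde Y^j$. For each cell $c$ of depth $j$, let $\hat V_c$ be the coordinatewise median of its $r$ buckets. If $\|\hat V_c\|\le2\tau_j$, set $\hat Y^j_c=\tilde Y_c^j$. Otherwise $c$ is *corrected*: set $\hat Y^j_c=\tilde Y^j_c+\hat V_c$, with each coordinate clipped to $[-mM/\sigma,mM/\sigma]$.
3. *Sum.* Let $A_{j,b}$ be the sum, over the depth-$j$ cells $c$ of group $b$, of the absolute value of the first coordinate of $\hat Y_c^j$.

Run $r$ resolvers that share $g$ and are otherwise independent. Let $I_{j,b}$ be the closed interval of radius $\lambda_j^{10}$ around the median of their values $A_{j,b}$.

*The light and heavy estimators.* For each *level* $\ell=0,\dots,L$, choose $r$ pairs $(h,\xi)$. Here $h:[n]\to[2^{26\ell}]$ is pairwise independent and $\xi:[n]\to\{\pm1\}$ is 4-wise independent. For a group $b$ and $y\in\{f,z\}$, each pair defines the counters
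$$B_e(y)=\sum_{i:\,g(i)=b,\ h(i)=e}\xi(i)y_i,\qquad e\in[2^{26\ell}].$$
The light estimate $\hat\Psi_{\ell,b}$ is the median of $\sum_e\psi(B_e(z))$ over the $r$ pairs. Similarly, let $\bar\Phi_{\ell,b}$ be the median of $\sum_e\phi(B_e(f))$.

Let $j(\ell)$ be the least $j\ge1$ with $\lambda_j\ge2^\ell$. The heavy estimate $\hat\Phi_{\ell,b}$ is obtained by moving $\bar\Phi_{\ell,b}$ to the nearest point of $I_{j,b}$, successively for $j=j(\ell),\dots,J$. Put $X_{\ell,b}=\hat\Phi_{\ell,b}+\hat\Psi_{\ell,b}$.

*The final estimator.* Let $S_1,\dots,S_L$ be disjoint blocks of a uniformly random permutation of $[K]$, with $|S_\ell|=2^{-27\ell}K$. The output is the integer nearest to $\sigma X$, where
$$X=\sum_{b\in[K]}X_{0,b}+\sum_{\ell=1}^L2^{27\ell}\sum_{b\in S_\ell}(X_{\ell,b}-X_{\ell-1,b}).$$
The quantities $X_{\ell,b}$ are defined for all $\ell$ and $b$, but we maintain only the counters that this formula needs. Every group keeps level $0$, and a group in $S_\ell$ also keeps levels $\ell-1$ and $\ell$.

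**Analysis.** In the error bounds below, the constants hidden by $O(\cdot)$ do not depend on $C$. A median of $r$ values lies outside an interval only if at least $s$ of the values do. We combine this with the following union bound:
$$\text{of $r$ independent events, each of probability at most $p$, at least $s$ occur with probability at most $2^rp^s$.}\tag{3}$$

Let $G(t)=\sum_i\min(|f_i|,t)$. Then $G(t)$ is nondecreasing and $G(t)/t$ is nonincreasing. The weights satisfy $w_i\ge1$ and $U/u_i-1/U<w_i\le U/u_i$. So $\Pr[w_i>x]$ equals $1$ for $x<1$, and it lies in $[1/x-2/U,\,1/x]$ for $x\ge1$. Hence, for every $t>0$,
$$\frac{\min(|f_i|,t)}t-\frac1n\le\Pr[|z_i|>t]\le\frac{\min(|f_i|,t)}t.\tag{4}$$

**Lemma 2.** *With probability at least $0.95$, $\sigma\le6c_0R^+/K$ and $G(\rho\sigma)\le K\sigma$.*

*Proof.* The two claims are equivalent to $T\le6R^+/k$ and $G(T)\le c_0kT$. The AMS estimate fails with probability at most $0.01$.

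Put $t=R^+/k$. With probability $0.99$, none of the $k$ largest items is sampled. Consider the other sampled items. By (4), the expected number of them with $|z'_i|>t$ is at most $\alpha R/t\le0.01$. Their expected sum of $\min(|z_i'|,t)^2$ is at most $\int_0^t2x(\alpha R/x)\,dx\le t^2/50$. So $\|z'\|_2^2\le2t^2$ with probability at least $0.97$, which gives $T\le6t$.

If $G(1/k)\le c_0$, the second claim follows from $T\ge1/k$. Otherwise there is $t_0>1/k$ with $G(t_0)=c_0kt_0$. By (4), the number of items with $|z'_i|>t_0$ has mean at least $\alpha(c_0k-1)>100$. Its variance is at most its mean, so it is positive with probability $0.99$. Then $T\ge t_0$, and the claim follows because $G(t)/t$ is nonincreasing. □

Fix a value of $\sigma$ that satisfies Lemma 2. All other structures are linear and independent of $\sigma$. Until equation (9), we therefore write $f$ for $f/\sigma$, and we rescale $z$, $G$ and $F_1$ accordingly. We now have
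$$G(t)\le K\quad\text{for all }t\le\rho,\tag{5}$$
and the aim is to prove $|X-F_1|=O(\sqrt K)$.

The functions $\phi$ and $\psi$ are even and vanish on $[-1,1]$. Their Lipschitz constants are $1$ and $2$ respectively, and $0\le\psi\le3/2$. Also
$$0\le|x|-\phi(x)=\int_1^2\min(|x|,t)\,dt\le2\min(|x|,1).\tag{6}$$

**Lemma 3.** *With probability at least $0.98$ over the weights,*
$$\Big|\sum_i\big(\phi(f_i)+\psi(z_i)\big)-F_1\Big|\le15\sqrt K\qquad\text{and}\qquad\sum_i\min(1,|z_i|^{3/2})\le300K .$$

*Proof.* By (4) and (6), $\mathsf E\psi(z_i)$ lies between $|f_i|-\phi(f_i)-\frac3{2n}$ and $|f_i|-\phi(f_i)$. Thus the first sum has expectation within $3/2$ of $F_1$. By pairwise independence, its variance is at most $\frac32\sum_i\mathsf E\psi(z_i)\le\frac32G(2)\le\frac32K$. By (4), the second sum has expectation at most $\int_0^1\frac32t^{-1/2}G(t)\,dt\le3K$. Apply Chebyshev's and Markov's inequalities. □

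Fix such weights. For a group $b$ define
$$\Phi_b=\sum_{g(i)=b}\phi(f_i),\qquad\Psi_b=\sum_{g(i)=b}\psi(z_i),\qquad\mu_b=1+\sum_{g(i)=b}\big(\min(1,|f_i|)+\min(1,|z_i|^{3/2})\big).$$
The *leader* of a nonempty set of items is its item of largest $|f_i|$, with ties broken by index. Let $W_b$ be the sum of $|f_i|$ over the non-leaders of group $b$.

**Lemma 4.** *$\mathsf E[\mu_b^{2s+2}]=O(1)$ and $\mathsf E[\mu_b^{2s}\min(W_b,\rho)^2]=O(1)$.*

*Proof.* Write $\mu_b-1=\sum_ia_i\mathbf 1[g(i)=b]$, where $0\le a_i\le2$ and $\sum_i a_i\le301K$. For $q\le2s+2$, expand the $q$th power and classify the terms by which indices coincide. A block of $p$ equal indices contributes a factor of at most $\sum_ia_i^p/K\le301\cdot2^{p-1}$ to the expectation. This proves the first bound.

If we condition on two given items lying in $b$, the remaining values of $g$ are $2s$-wise independent. So the conditional expectation of $\mu_b^{2s}$ is also $O(1)$.

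Let $x_i=\min(|f_i|,\rho)$, and let $\Sigma$ and $x_{\max}$ be the sum and the maximum of the $x_i$ in group $b$. Then
$$\min(W_b,\rho)^2\le(\Sigma-x_{\max})^2\le\sum_{g(i)=b}x_i(\Sigma-x_i)=\sum_{i\ne i'}x_ix_{i'}\mathbf 1[g(i)=g(i')=b].$$
The second expectation is therefore $O(G(\rho)^2/K^2)=O(1)$. □

We turn to the resolver. For a vector $V$ indexed by cells, let
$$Q(V,\nu)=\sum_c\min(1,\|V_c\|/\nu).$$
This is subadditive in $V$ and nonincreasing in $\nu$. Put $\nu_j=\lambda_j^8$, so that $\tau_j=\lambda_j^3\nu_{j-1}$. Let $D_j$ be the sum of $\min(1,|f_i|/\nu_j)$ over the items that do not lead their cell at depth $j$.

**Lemma 5.** *For $1\le j\le J$, we always have $Q(V^j,\tau_j)\le2Q(Y^{j-1}-\hat Y^{j-1},\nu_{j-1})+3D_{j-1}$.*

*Proof.* We prove the inequality separately for each cell $c$ of depth $j-1$ and its children. If $c$ contains no items, then $V^j$ has the entry $-\hat Y_c^{j-1}$ on one child and is zero on the others, so the claim is clear.

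Otherwise let $i$ be the leader of $c$, let $\hat Y^{j-1}_c=(a,a')$, and put
$$\eta=\|Y^{j-1}_c-\hat Y^{j-1}_c\|+\sum_{i'\in c\setminus\{i\}}|f_{i'}|.$$
The definition of $P_j$ gives $0\le\sum_{h>j}d_h(i)/P_h<1/(3P_j)$. In the same way, every $\theta_{i'}$ lies in $[0,1/3)$. Hence $\|(a,a')-f_i(1,\theta_i)\|\le\eta$.

On the children of $c$, write $V^j=V'+V''$. Here $V'$ is the contribution of the non-leaders, and $V''$ is the contribution of $i$ minus the prediction.

Suppose $|f_i|>24P_j\eta$. Then $|a|>|f_i|/2$, and $|a'/a-\theta_i|\le2\eta/|a|<1/(6P_j)$. Since $\frac13+\frac16=\frac12$, the predicted digit is $d_j(i)$. So $V''$ has at most one nonzero entry, of norm at most $\eta$.

If instead $|f_i|\le24P_j\eta$, then $V''$ has at most two nonzero entries. Each has norm at most $|f_i|+\eta\le25P_j\eta\le\lambda_j^3\eta$, since $P_j\le4^j\lambda_j^2$ and $\lambda_0$ is large.

In both cases $Q(V'',\tau_j)\le2\min(1,\eta/\nu_{j-1})$. Moreover, $Q(V',\tau_j)\le\sum_{i'\in c\setminus\{i\}}\min(1,|f_{i'}|/\nu_{j-1})$. The claim follows by subadditivity. □

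**Lemma 6.** *There is an event* Good*, determined by $g$ and the resolvers, with the following properties.*

1. *$\Pr[\mathrm{Good}]\ge0.98$.*
2. *On* Good*, $\Phi_b\in I_{J,b}$ for every $b$, and each resolver corrects at most $K/2^j$ cells at each depth $j$.*
3. *$\Pr[\mathrm{Good}\wedge\Phi_b\notin I_{j,b}]=O(\lambda_j^{-s})$ for all $j$ and $b$.*

*Proof.* For one resolver, let $\mathcal E_j$ be the event that at most $K/2^j$ cells are corrected at depth $j$ and
$$Q(Y^j-\hat Y^j,\nu_j)\le K\lambda_j^{-1/2},\qquad D_j\le K\lambda_j^{-1/2}.$$
The event $\mathcal E_0$ always holds, because $\hat Y^0=Y^0$ and $D_0\le G(\nu_0)/\nu_0\le K/\nu_0$ by (5).

*One correction step.* Fix $g$, the digits, and the tables of depths less than $j$, in such a way that $\mathcal E_{j-1}$ holds. This fixes $V^j$, and Lemma 5 gives $Q(V^j,\tau_j)\le5K\lambda_j^{-1/4}$.

Consider a cell $c$ and one table of depth $j$. The bucket of $c$ differs from $V_c^j$ by more than $\tau_j$ only if the other cells in it contribute at least $1$ to $Q(V^j,\tau_j)$. By Markov's inequality, this has probability at most $5\cdot2^j\lambda_j^{-1/4}\le\lambda_j^{-1/8}/4$. Call $c$ *spoilt* if $\|\hat V_c-V_c^j\|>\tau_j$. By (3),
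$$\Pr[c\text{ is spoilt}]\le\lambda_j^{-4}.\tag{7}$$
Suppose $c$ is not spoilt. If it is corrected, its new error is at most $\tau_j<\|V_c^j\|$; clipping cannot increase the error. If it is not corrected, its error is $\|V^j_c\|\le3\tau_j$. In either case,
$$\|Y^j_c-\hat Y^j_c\|\le\min(\|V_c^j\|,3\tau_j).\tag{8}$$
There are at most $K\lambda_j^2$ cells. By (7), at most $K/\lambda_j$ of them are spoilt, except with probability $1/\lambda_j$. In that case the number of corrected cells is at most $K/\lambda_j+Q(V^j,\tau_j)\le K/2^j$, and (8) gives
$$Q(Y^j-\hat Y^j,\nu_j)\le K/\lambda_j+(3\tau_j/\nu_j)\,Q(V^j,\tau_j)\le K\lambda_j^{-1/2}.$$

*All depths.* At most $K$ items have $|f_i|>1$. Over the choice of $g$ and the digits, two given items share a cell of depth $j$ with probability at most $1/(K\lambda_j)$. A non-leader with $|f_i|>1$ shares its cell with another such item. Therefore $\mathsf ED_j\le G(1)/\nu_j+K/\lambda_j\le2K/\lambda_j$.

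It follows that $\Pr[\mathcal E_{j-1}\wedge\neg\mathcal E_j]\le3\lambda_j^{-1/2}$. Let $\mathcal E$ be the event that every $\mathcal E_j$ holds in every resolver. Then $\Pr[\mathcal E]\ge1-6r/\lambda_0\ge0.99$.

*One group.* Fix $g$, $j$ and $b$. Suppose that $\mu_b\le\lambda_j$, that no depth-$j$ cell of $b$ is spoilt, and that none contains two items with $|f_i|>1$. Let $F=\sum_{g(i)=b}|f_i|$.

The items of $b$ with $|f_i|\le1$ have total magnitude at most $\mu_b$. So the sum of $|\sum_{i\in c}f_i|$ over the depth-$j$ cells of $b$ lies in $[F-2\mu_b,F]$. By (6), $\Phi_b$ lies in the same interval. Now (8) gives
$$|A_{j,b}-\Phi_b|\le3\tau_j\lambda_j^2+2\mu_b\le\lambda_j^{10}.$$
Group $b$ has at most $\mu_b$ items with $|f_i|>1$. Using (7), we obtain
$$\Pr\big[\mathcal E_{j-1}\wedge|A_{j,b}-\Phi_b|>\lambda_j^{10}\ \big|\ g\big]\le\lambda_j^{-2}+\mu_b^2/\lambda_j\le2\mu_b^2/\lambda_j.$$
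This bound holds trivially when $\mu_b>\lambda_j$.

Given $g$, these events are independent across the resolvers. By (3) and Lemma 4, $\Pr[\mathcal E\wedge\Phi_b\notin I_{j,b}]=O(\lambda_j^{-s})$.

Let Good be the event that $\mathcal E$ holds and $\Phi_b\in I_{J,b}$ for all $b$. The second condition removes probability $O(K\lambda_J^{-s})=O(1/K)$, which is at most $0.01$ when $C$ is large. □

Next we bound the errors of the light and heavy estimators.

**Lemma 7.** *Given $g$, each of $|\bar\Phi_{\ell,b}-\Phi_b|$ and $|\hat\Psi_{\ell,b}-\Psi_b|$ exceeds $6\mu_b2^{-14\ell}$ with probability $O(\mu_b^{2s}4^{-s\ell})$.*

*Proof.* The claim is trivial for $\ell=0$. Let $\ell\ge1$, and let $(y,\chi)$ be $(f,\phi)$ or $(z,\psi)$. Consider one pair $(h,\xi)$ and only the items of group $b$. Write $\mu=\mu_b$, so that $\sum_i\min(1,|y_i|^{3/2})\le\mu$.

Call an item *small* if $|y_i|\le2^{-8\ell}$. At most $\mu2^{12\ell}$ items are not small, and at most $3\mu$ have $|y_i|>1/2$. The small items satisfy $\sum y_i^2\le\mu2^{-4\ell}$ and $\sum y_i^4\le\mu2^{-20\ell}$. Let $N_e$ be their contribution to $B_e(y)$. Each of the following statements fails with probability $O(\mu^24^{-\ell})$.

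- *No counter contains two items that are not small.* The expected number of such pairs is at most $\mu^22^{24\ell-26\ell}$.
- *$|N_e|\le1/2$ for every $e$.* Indeed, $\sum_e\mathsf EN_e^4\le\mu2^{-20\ell}+3(\mu2^{-4\ell})^22^{-26\ell}$.
- *$|N_{h(i)}|\le2^{-14\ell}$ whenever $|y_i|>1/2$.* For each such $i$ we have $\mathsf EN_{h(i)}^2\le\mu2^{-30\ell}$.

Suppose all three hold. A counter with no item exceeding $1/2$ in magnitude has $|B_e(y)|\le1$. Then $\chi$ vanishes on the counter and on all its items.

Each remaining counter contains exactly one item $i$ with $|y_i|>1/2$, and $|\chi(B_e(y))-\chi(y_i)|\le2\cdot2^{-14\ell}$. The total error is at most $6\mu2^{-14\ell}$. Now apply (3). □

For a random variable $Z$, write $\|Z\|_*=(\mathsf E[Z^2\,\mathbf 1[\mathrm{Good}]])^{1/2}$. This satisfies the triangle inequality.

**Lemma 8.** *For all $\ell$ and $b$, $\|X_{\ell,b}-\Phi_b-\Psi_b\|_*=O(2^{-14\ell})$.*

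*Proof.* For the light estimator, we always have $0\le\hat\Psi_{\ell,b}\le\frac32\cdot2^{26\ell}$ and $0\le\Psi_b\le\frac32\mu_b$. By Lemmas 7 and 4, its mean squared error is $O(2^{-28\ell}+2^{52\ell}4^{-s\ell})=O(2^{-28\ell})$.

For the heavy estimator, consider one counter. Recall that $\phi$ is even and 1-Lipschitz, and that $0\le\phi(x)\le|x|$. So $\phi(B_e(f))$ differs from the sum of $\phi(f_i)$ over the counter by at most twice the total magnitude of its non-leaders. The leader of the group also leads its counter. Hence $|\bar\Phi_{\ell,b}-\Phi_b|\le2W_b$ always.

Moving to the nearest point of an interval that contains $\Phi_b$ never increases the error, and it leaves an error of at most the length of the interval. On Good there are two cases.

*Case 1: every $I_{j,b}$ with $j\ge j(\ell)$ contains $\Phi_b$.* Either $j(\ell)=1$ and $\lambda_1^{10}\le\rho$, or $\lambda_{j(\ell)}<4^\ell$. So $\lambda_{j(\ell)}^{10}\le2^{20\ell}\rho$. The error of $\hat\Phi_{\ell,b}$ is therefore at most
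$$\min\big(|\bar\Phi_{\ell,b}-\Phi_b|,\ 2^{20\ell+1}\min(W_b,\rho)\big).$$
By Lemmas 7 and 4, this case contributes $O(2^{-28\ell}+2^{40\ell}4^{-s\ell})=O(2^{-28\ell})$ to the mean squared error.

*Case 2: some such interval misses $\Phi_b$.* Let $I_{j,b}$ be the last one that does. On Good we have $j<J$, so the final error is at most $2\lambda_{j+1}^{10}=2\lambda_j^{20}$. By Lemma 6, this case contributes
$$\sum_{j\ge j(\ell)}O(\lambda_j^{40-s})=O(\lambda_{j(\ell)}^{-28})=O(2^{-28\ell}).\qquad\square$$

*The total error.* Put $\Delta_{\ell,b}=X_{\ell,b}-X_{\ell-1,b}$ and $Z_\ell=2^{27\ell}\sum_{b\in S_\ell}\Delta_{\ell,b}-\sum_{b\in[K]}\Delta_{\ell,b}$. Telescoping gives
$$X-\sum_b(\Phi_b+\Psi_b)=\sum_{\ell=1}^LZ_\ell+\sum_b(X_{L,b}-\Phi_b-\Psi_b).$$
Neither Good nor the $X_{\ell,b}$ depend on the permutation. Given everything else, $S_\ell$ is a uniform sample without replacement. So $Z_\ell$ has conditional mean zero and conditional variance at most $2^{27\ell}\sum_b\Delta_{\ell,b}^2$. Lemma 8 now gives $\|Z_\ell\|_*=O(2^{-\ell/2}\sqrt K)$.

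By the same lemma, the last sum has norm $O(K2^{-14L})=O(\sqrt K)$. Add these bounds and apply Markov's inequality and Lemma 3. On Good, except with probability $0.01$,
$$|X-F_1|=O(\sqrt K).\tag{9}$$

We return to the original units. By Lemma 2, $|\sigma X-F_1|=O(R^+/\sqrt K)$. This is at most $\epsilon R^+/3$ when $C$ is large. Since $F_1$ is an integer, rounding gives the exact answer if $R=0$, and it at most doubles the error otherwise. This proves (1).

The universe reduction, Lemmas 2, 3 and 6, and the last Markov inequality fail with total probability at most $0.01+0.05+0.02+0.02+0.01<1/7$.

*Space.* The resolvers have $O(\sum_jK/2^j)=O(K)$ counters. Level $\ell$ has $O(2^{-27\ell}K\cdot2^{26\ell})$ counters, and these also sum to $O(K)$. The hash functions, and a table giving the position of each group in the permutation, take $O(K)$ words. Every counter is an integer multiple of $1/U$ or $1/P_J$, with magnitude at most $mMU$. Since $P_J\le\lambda_J^3\le K$, a counter fits in a word.

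*Update time.* A record changes $O(1)$ counters in the scale estimator, at each of at most three levels, and at each depth of the resolvers. The time is thus $O(J)$. From $\lambda_{J-1}<2^L$ we get
$$2^J=O\Big(\frac{\log K}{\log\rho}\Big)=O\Big(1+\frac{\log k}{\log\rho}\Big),\qquad\text{where }\rho\ge2+\frac1{k\epsilon^2}.$$

*Query cost.* Run the resolvers together, one depth at a time, and adjust the $O(K)$ required heavy estimates as each depth finishes. Keep the nonzero entries of $\hat Y^j$ in a sorted list. On Good there are at most $K+\sum_jK/2^j\le2K$ of them, and the algorithm gives up if there are more. Clipping keeps each entry within $O(1)$ words, and all arithmetic is exact rational arithmetic. The working space is therefore $O(K)$ words. Scanning the cells in order takes time $O(K\lambda_J^2)=O(K^{31/27})$, which dominates the other steps.

It remains to show that the dependence of the space on $k$ is necessary.

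**Lemma 9.** *Let $k\le\min(n,m-1)$. A one-pass algorithm that satisfies (1) with probability $6/7$ uses $\Omega(k\log(mM/k))$ bits.*

*Proof.* Let $q=M\lfloor m/(k+1)\rfloor$. Insert a uniformly random $x\in\{0,\dots,q\}^k$ on the first $k$ items. The residual is zero, so the algorithm must report $\sum_jx_j$ exactly. If we go on to subtract $q$ from item $i$, it must report $\sum_jx_j+q-2x_i$. Both streams have at most $m$ records.

Thus each $x_i$ can be recovered from the memory state with probability at least $5/7$. By Fano's inequality, the state carries at least $\log(q+1)-H(2/7)-\frac27\log q=\Omega(\log(q+1))$ bits of information about $x_i$, where $H$ is the binary entropy. The $x_i$ are independent, so the state has $\Omega(k\log(q+1))=\Omega(k\log(mM/k))$ bits. □

Since (1) implies a $1\pm\epsilon$ approximation, the lower bound (2) applies as well. Together these bounds give the main result.

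**Theorem 10.** *For every $0<\epsilon<1$ and every integer $k\ge1$, there is a one-pass algorithm whose output satisfies*
$$|\hat F_1-F_1|\le\epsilon\,F_1^{\rm res}(k)$$
*with probability at least $6/7$ on each fixed stream. It uses $O((k+\epsilon^{-2})\log(mM)+\log\log n)$ bits and answers a query in time $O((k+\epsilon^{-2})^{1.15})$. Its worst-case update time is*
$$O\left(\log\Big(2+\frac{\log k}{\log(2+1/(k\epsilon^2))}\Big)\right).$$
*This is always $O(\log\log(k+4))$, and it is $O(1)$ when $k\le\epsilon^{-(2-\gamma)}$ for a fixed $\gamma>0$. The space is optimal up to a constant factor whenever $\epsilon<1/2$, $k\le n$, $k+\epsilon^{-2}\le m^{0.99}$ and $\epsilon^{-2}\log(mM)\le\min(n,m)$.* □
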